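\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{When Is Rebalancing Cheap? Polynomial Amortized Migration\\
for Near-Optimal Online Makespan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online scheduler can keep its makespan within $1+\varepsilon$ of optimal if
it may move jobs between machines. Whether the moved volume can be kept to
$\mathrm{poly}(1/\varepsilon)$ times the arriving volume is a long-standing
question. It was recently answered negatively for a budget that expires after
each arrival. We answer it positively for a budget on total movement, the
amortized model, where the best known factor was
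$2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$. On identical machines we give a
deterministic $(1+\varepsilon)$-competitive algorithm with amortized migration
factor $\tilde O(\varepsilon^{-4})$. On machines with arbitrary speeds we give a
randomized one with expected factor $\tilde O(\varepsilon^{-8})$; the best ratio
known there with polynomial migration was $8/3+\varepsilon$. Neither bound
depends on the number of machines or on their speeds. Conversely, a factor
$\Omega(1/\varepsilon)$ is necessary, and if jobs may also leave, a square-wave
input forces $2^{\Omega(1/\varepsilon)}$ even on a scheduler that knows the
future. The critical budget is therefore polynomial for growing inputs and
exponential for inputs that can oscillate.
\end{abstract}

\section{Introduction}

In online makespan minimization with migration, the arrival of a job of size $p$
entitles the scheduler to move earlier jobs of total size $\beta p$. Sanders,
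Sivadasan and Skutella~\cite{SSS} achieved ratio $1+\varepsilon$ on identical
machines with $\beta=2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$. Whether
$\beta=\mathrm{poly}(1/\varepsilon)$ suffices became a major open problem of the
area~\cite{GSV}. A recent preprint~\cite{Exp} shows that it does not:
deterministic algorithms need $\beta=2^{\Omega(1/\varepsilon)}$.

That lower bound concerns the cost of a single arrival. In the other standard
version of the model, unused allowance is saved and only total movement is
constrained. The best known factor in this amortized version is also
exponential~\cite{SV}, and to our knowledge the question has remained open there.

We settle it, and our lower bound for departing jobs uses an idea from Patel's work on dynamic regret under a
movement budget~\cite{Patel}. There, difficulty is measured by the distance that
an input compels the algorithm to cover, and the budget is exhausted by a square
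wave that compels one full crossing of the domain after another. For a
scheduler, a full crossing is a complete reassignment, and the arriving volume
pays for $\beta$ of them. A few expensive arrivals are thus harmless. What
matters is how many crossings an input can force.

If jobs can leave, Patel's square wave has a scheduling counterpart, and a
handful of jobs can force any number of crossings. If jobs only arrive, then for
a fixed target makespan a discarded plan is never needed again. We show how to
choose plans so that their total movement amounts to polynomially many crossings.
Theorem~\ref{thm:main} states both conclusions for identical machines, and
Theorem~\ref{thm:related} extends the positive one to arbitrary speeds. The
appendices contain related work, limitations and complete proofs.

\section{Problem Setup}

\paragraph{Protocol.}
There are $m$ initially empty machines with speeds $s_1,\dots,s_m>0$. They are
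\emph{identical} if all speeds equal $1$, and \emph{related} in general. In round
$t$ a job of size $p_t>0$ arrives, and the algorithm assigns the set $J_t$ of
present jobs to machines. Where we say so explicitly, a round may instead remove
a present job, whose size is then $p_t$.

\paragraph{Benchmark.}
The load of a machine is the total size of its jobs. The makespan is the largest
ratio of load to speed, and $\OPT_t$ is the least makespan for $J_t$. An
algorithm is \emph{$(1+\varepsilon)$-competitive} if its makespan is at most
$(1+\varepsilon)\OPT_t$ in every round.

\paragraph{Path length and migration budget.}
The path length of the input and the movement of the algorithm are
\[
P_T=\sum_{t\le T}p_t,\qquad
\SC_T=\sum_{t\le T}\big(\text{total size of the jobs of $J_{t-1}\cap J_t$ that
change machine in round $t$}\big).
\]
The algorithm has \emph{amortized migration factor} $\beta$ if
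$\SC_T\le\beta P_T$ for all inputs and all $T$. A randomized algorithm must be
$(1+\varepsilon)$-competitive for every outcome of its coins, and must satisfy
$\mathbb E[\SC_T]\le\beta P_T$ on every input fixed in advance.

\paragraph{The question.}
We seek the least $\beta$, as a function of $\varepsilon$ alone, that permits
ratio $1+\varepsilon$. Running time is not restricted.

\section{The Migration-Budget Threshold}

An optimal schedule can change almost entirely when one job is added, so
following it is too expensive. Our algorithms follow a \emph{plan}: a packing of
slots that holds all present jobs and leaves some slots free for future ones.
The plan changes only when a job finds no free slot of its size.

\begin{theorem}[Migration-budget threshold]\label{thm:main}
Consider identical machines and a sufficiently small $\varepsilon>0$.
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt,topsep=2pt]
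\item \textbf{(Impossibility.)} For a suitable $m$, every
$(1+\varepsilon)$-competitive algorithm has amortized migration factor
$\Omega(1/\varepsilon)$. If departures are allowed, the bound becomes
$2^{\Omega(1/\varepsilon)}$. Both bounds hold for algorithms that are given the
whole input in advance.
\item \textbf{(Achievability.)} Without departures, for every $m$ there is a
deterministic $(1+\varepsilon)$-competitive online algorithm with
\[
\SC_T\le O\big(\varepsilon^{-4}\log^5(1/\varepsilon)\big)\,P_T
\qquad\text{for all }T.
\]
\end{enumerate}
\end{theorem}

Part 2 is the main result. It reduces to a problem with fixed bin capacities and
$d=\tilde O(1/\varepsilon)$ job sizes, where we distinguish two regimes. When $m$
is at most exponential in $\tilde O(d)$, we choose a plan whose failure rules out
a $1/d$ fraction of all surviving plans. This limits the number of complete
reassignments to $O(d^2\log(m/\varepsilon))$. For larger $m$ the set of plans is
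nearly convex, so we can reserve a $1/d$ share of the remaining room for every
size at once. Each reserve then shrinks geometrically, and replenishing a small
reserve affects few machines. The dependence on $m$ disappears.

For the exponential bound in part 1 we build two job sets that differ by an
exchange of two jobs, but whose near-optimal schedules differ on a constant
fraction of the volume. The input alternates between them.
Appendix~\ref{app:main} proves both parts.

\section{Arbitrary Speeds and Discussion}

With arbitrary speeds the number of relevant job sizes is unbounded, and a change
on fast machines can propagate to much slower ones. Polynomial migration still
suffices.

\begin{theorem}[Related machines]\label{thm:related}
For all speeds and every sufficiently small $\varepsilon>0$, there is a
randomized $(1+\varepsilon)$-competitive online algorithm for inputs without
departures that satisfies
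\[
\mathbb E[\SC_T]\le O\big(\varepsilon^{-8}\log^9(1/\varepsilon)\big)\,P_T
\qquad\text{for all }T.
\]
\end{theorem}

The proof, in Appendix~\ref{app:related}, measures the range of the plans rather
than their number. After the speeds are grouped, a plan is determined up to an
$\eta$ fraction of the total capacity by
$\mathrm{poly}(1/\varepsilon,\log(1/\eta))$ bits. We choose these bits at random,
from coarse to fine, among the surviving plans. Long moves are then rare, and the
lengths of the frequent moves form a convergent series.

The closest results are those of Skutella and Verschae~\cite{SV} and
Maack~\cite{Maack}. The former obtain ratio $1+\varepsilon$ on identical machines
with amortized factor $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$, and they
allow departures. Theorem~\ref{thm:main} shows that their exponent is optimal up
to logarithmic factors, and that departures are the reason. The latter obtains
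ratio $8/3+\varepsilon$ on related machines with amortized factor
$O(1/\varepsilon)$. Together with~\cite{Exp}, Theorem~\ref{thm:main} also
separates per-arrival and amortized migration exponentially.

\begin{thebibliography}{99}\small
\bibitem{AR} Y.~Azar and O.~Regev. On-line bin-stretching.
\emph{Theoretical Computer Science} 268(1), 2001.
\bibitem{BBEKU} N.~Bansal, M.~B\"ohm, M.~Eli\'a\v s, G.~Koumoutsos and
S.~W.~Umboh. Nested convex bodies are chaseable. arXiv:1707.05527, 2017.
\bibitem{BBBT} Y.~Bartal, A.~Blum, C.~Burch and A.~Tomkins. A
polylog$(n)$-competitive algorithm for metrical task systems. \emph{STOC}, 1997.
\bibitem{BJL} S.~Berndt, K.~Jansen and A.~Lassota. Tightness of sensitivity and
proximity bounds for integer linear programs. arXiv:2010.09255, 2020.
\bibitem{BLS} A.~Borodin, N.~Linial and M.~Saks. An optimal on-line algorithm for
metrical task system. \emph{Journal of the ACM} 39(4), 1992.
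\bibitem{CGST} W.~Cook, A.~M.~H.~Gerards, A.~Schrijver and \'E.~Tardos.
Sensitivity theorems in integer linear programming.
\emph{Mathematical Programming} 34(3):251--264, 1986.
\bibitem{CMY} G.~Cormode, S.~Muthukrishnan and K.~Yi. Algorithms for distributed
functional monitoring. \emph{SODA}, 2008.
\bibitem{Exp} An exponential lower bound on the migration factor for online
makespan scheduling. Preprint, arXiv:2612.11324, 2026.
\bibitem{FL} W.~Fernandez de la Vega and G.~S.~Lueker. Bin packing can be solved
within $1+\varepsilon$ in linear time. \emph{Combinatorica} 1(4), 1981.
\bibitem{GSV} W.~G\'alvez, J.~A.~Soto and J.~Verschae. Symmetry exploitation for
online machine covering with bounded migration. arXiv:1612.01829, 2016.
\bibitem{HS} D.~S.~Hochbaum and D.~B.~Shmoys. A polynomial approximation scheme
for scheduling on uniform processors: Using the dual approximation approach.
\emph{SIAM Journal on Computing} 17(3), 1988.
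\bibitem{JK} K.~Jansen and K.-M.~Klein. A robust AFPTAS for online bin packing
with polynomial migration. \emph{SIAM Journal on Discrete Mathematics}
33(4):2062--2091, 2019.
\bibitem{Lit} N.~Littlestone. Learning quickly when irrelevant attributes abound:
A new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.
\bibitem{Maack} M.~Maack. Online load balancing on uniform machines with limited
migration. arXiv:2209.00565, 2022.
\bibitem{Patel} R.~Patel. When is tracking affordable? A movement-budget
feasibility threshold for dynamic regret. arXiv:2611.02812, 2026.
\bibitem{SSS} P.~Sanders, N.~Sivadasan and M.~Skutella. Online scheduling with
bounded migration. \emph{Mathematics of Operations Research} 34(2):481--498, 2009.
\bibitem{SV} M.~Skutella and J.~Verschae. Robust polynomial-time approximation
schemes for parallel machine scheduling with job arrivals and departures.
\emph{Mathematics of Operations Research} 41(3):991--1021, 2016.
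\end{thebibliography}

\newpage
\appendix

\section{Related Work}

\paragraph{Bounded migration.}
Table~\ref{tab} lists the bounds nearest to ours. Repairing a schedule through
the sensitivity theorem of Cook et al.~\cite{CGST}, as in
Lemma~\ref{lem:config}(a), is the method of~\cite{SSS}. Polynomial migration is
known for bin packing~\cite{JK}, where the algorithm may open extra bins; a
scheduler has no extra machines. Our fixed-capacity subproblem is bin
stretching~\cite{AR} with migration. The rounding and the greedy treatment of
small jobs are classical~\cite{HS}, and our grouping of speeds is a form of
linear grouping~\cite{FL}.

\paragraph{Lower bounds.}
The use of a square wave known to the algorithm comes from~\cite{Patel}.
Geometrically growing chains in configuration programs appear in~\cite{BJL}.
Exponential sensitivity of near-optimal schedules was first established
in~\cite{Exp}, and we claim no priority for it. We give our own instance because
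the square wave needs two job sets for which \emph{all} near-optimal schedules
are far apart. Our linear bound is an amortized relative of
\cite[Lemma~6.1]{SSS}, which concerns one arrival.

\paragraph{Shrinking feasible sets.}
Staying inside a decreasing family of sets is studied for convex bodies
in~\cite{BBEKU}; our sets are discrete. Lemma~\ref{lem:quantile} is a variant of
the halving argument~\cite{Lit} in which the hypothesis must itself be feasible.
Dividing the remaining room into equal shares resembles distributed threshold
counting~\cite{CMY}. Choosing a random survivor~\cite{BLS}, and making such
choices along a hierarchy~\cite{BBBT}, are standard in metrical task systems.

\begin{table}[h]
\centering\small
\caption{Migration factors for makespan minimization. The notation $\tilde O$
hides powers of $\log(1/\varepsilon)$.}\label{tab}
\begin{tabular}{lllccl}
\toprule
\textbf{Work}&\textbf{Machines}&\textbf{Budget}&\textbf{Departures}&
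\textbf{Ratio}&\textbf{Factor}\\
\midrule
\cite{SSS}&identical&per arrival&no&$1+\varepsilon$&$2^{\tilde O(1/\varepsilon)}$\\
\cite{Exp}&identical&per arrival&no&$1+\varepsilon$&$2^{\Omega(1/\varepsilon)}$\\
\cite{SV}&identical&amortized&yes&$1+\varepsilon$&$2^{\tilde O(1/\varepsilon)}$\\
\cite{Maack}&related&amortized&no&$8/3+\varepsilon$&$O(1/\varepsilon)$\\
\midrule
Theorem~\ref{thm:main}&identical&amortized&no&$1+\varepsilon$&
$\Omega(1/\varepsilon)$, $\tilde O(\varepsilon^{-4})$\\
Theorem~\ref{thm:main}&identical&amortized&yes&$1+\varepsilon$&
$2^{\Omega(1/\varepsilon)}$\\
Theorem~\ref{thm:related}&related&amortized&no&$1+\varepsilon$&
$\tilde O(\varepsilon^{-8})$ expected\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations and Open Problems}

\paragraph{The exponent.}
On identical machines the optimal factor is $\varepsilon^{-\Theta(1)}$, with
exponent between $1$ and $4$. We do not determine it.

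\paragraph{Randomization.}
The migration bound of Theorem~\ref{thm:related} assumes that the input does not
depend on the algorithm's coins. We do not know whether a deterministic algorithm
can achieve a polynomial factor on related machines.

\paragraph{Computation.}
Our algorithms compute optimal schedules and enumerate plans. We prove no bound
on their running time, whereas the scheme of~\cite{SSS} runs in linear time for
fixed $\varepsilon$.

\section{Conclusion}

A polynomial budget on total migration is enough to keep a growing job set within
$1+\varepsilon$ of the optimal makespan, deterministically on identical machines
and in expectation on related ones. Single arrivals can be exponentially
expensive, but only departures allow an input to keep the average cost that high.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Impossibility}

Both inputs below have integer sizes, and $\varepsilon\OPT_t<1$ in the rounds we
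examine. In those rounds a $(1+\varepsilon)$-competitive algorithm must hold an
optimal schedule, whatever it knows and whatever its coins show.

\paragraph{Arrivals only.}
Let $m$ be the largest even integer with $3(m+2)\le1/\varepsilon$, and put
$B=m+2$. Jobs of sizes $B+1,\dots,B+m$ arrive, followed by $m/2$ jobs of size
$2B$. Suppose $k\ge1$ of the latter have arrived. Pairing $B+i$ with $B+2k+1-i$
for $i\le k$ and leaving all other jobs alone gives makespan $2B+2k+1<3B$.

In any schedule with makespan below $3B$, the jobs of size $2B$ are alone and no
machine has three jobs. There are therefore at least $k$ pairs. Any $k$ pairs
have total size at least $k(2B+2k+1)$, with equality only if they consist of the
$2k$ smallest jobs. Hence every optimal schedule contains the pairs above. The
next arrival splits all $k$ of them, which costs at least $kB$. Summing over
$k<m/2$ gives $\SC_T\ge Bm(m-2)/8$, while $P_T\le3mB$. Thus
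$\beta\ge(m-2)/24=\Omega(1/\varepsilon)$.

\paragraph{Two distant instances.}
Let $L\ge1$ be the largest integer with $240L+60<1/\varepsilon$. Now put
$B=40L+10$ and $N=6B$. Let $w_i=1$ for even $i$ and $w_i=4$ for odd $i$. We use
three kinds of jobs.
\begin{itemize}[leftmargin=1.4em,itemsep=1pt]
\item The \emph{piece} $(i,a,h)$, with level $0\le i\le L$, $a\in\{0,1\}$ and
$h\in\{0,1,2\}$, has size $B+20i+aw_i+hw_{i+1}$.
\item The \emph{anchor} $[i,a,y]$, with $0\le i<L$, $a\in\{0,1\}$ and
$y\in\{1,2\}$, has size $N$ minus its \emph{gap}
$2B+20(2i+1)+3aw_i+yw_{i+1}$.
\item A \emph{cap} has size $N$ minus its gap $2B+40L+w_L+2w_{L+1}$.
\end{itemize}
Piece sizes lie in $[B,2B)$ and gaps lie in $[2B,3B)$.

The job set $I$ contains $2^i$ copies of every anchor $[i,a,y]$ and $2^L$ caps.
It also contains the pieces $(0,0,1)$ and $(0,1,1)$, $2^i$ copies of every piece
of level $i$ for $1\le i<L$, and $2^L$ copies of every piece $(L,a,h)$ with
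$h\ne1$. Let
\[
X_0=\{(0,0,2),(0,1,0)\},\qquad X_1=\{(0,0,0),(0,1,2)\},
\]
and let $m=5\cdot2^L-4$, the number of anchors and caps.

\begin{lemma}\label{lem:rigid}
Fix $\theta\in\{0,1\}$ and write $a'=a\oplus\theta$. The optimal makespan of
$I\cup X_\theta$ is $N$. In every optimal schedule, each anchor $[i,a,y]$ shares
its machine with exactly the pieces $(i,a,y-a')$ and $(i+1,a',2a)$.
\end{lemma}

\begin{proof}
These two pieces fill the anchor's gap exactly, since $w_{i+2}=w_i$. Let $Z_i$
consist of $2^i$ copies of each $(i,a,h)$ with $a\in\{0,1\}$ and
$h\in\{1-a',2-a'\}$. The pieces of level $0$ form $Z_0$. Under the stated rule,
the anchors of index $i$ use $Z_i$ and all copies of $(i+1,a',2a)$ for
$a\in\{0,1\}$. If $i+1<L$, what remains of level $i+1$ is $Z_{i+1}$. At level $L$
there remain $2^L$ copies each of $(L,0,2-2\theta)$ and $(L,1,2\theta)$, which
fill the caps exactly. So the total size is $mN$ and the optimum is $N$.

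In any optimal schedule all loads therefore equal $N$. Anchors and caps exceed
$N/2$, so each machine has one of them, and its gap holds exactly two pieces. The
offset $aw_i+hw_{i+1}$ of a piece is at most $9$, and the offset
$3aw_i+yw_{i+1}$ of an anchor is at most $14$. Division by $20$ with remainder
shows that the two pieces on an anchor of index $i$ have levels summing to
$2i+1$, and offsets summing to the anchor's offset.

Assume inductively that all anchors of index below $i$ obey the rule. The unused
pieces then have level at least $i$, and those of level $i$ form $Z_i$. An anchor
$[i,a,y]$ thus holds pieces $(i,a_1,h_1)$ and $(i+1,a_2,h_2)$ with
\[
(a_1+h_2)w_i+(h_1+a_2)w_{i+1}=3aw_i+yw_{i+1}.
\]
All coefficients are base-$4$ digits, so $a_1+h_2=3a$ and $h_1+a_2=y$. The first
equation gives $a_1=a$ and $h_2=2a$. For fixed $a$, the $2^{i+1}$ anchors
$[i,a,\cdot]$ consequently use all $2^{i+1}$ pieces $(i,a,\cdot)$ of $Z_i$.
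Summing the second equation over these anchors gives
\[
\sum a_2=3\cdot2^i-(3-2a')2^i=2^{i+1}a'.
\]
Each $a_2$ is $0$ or $1$, so each equals $a'$, and $h_1=y-a'$.
\end{proof}

\paragraph{The square wave.}
Insert $I\cup X_0$, and then repeatedly replace the current $X_\theta$ by
$X_{1-\theta}$. One replacement adds $2(2B+9)\le5B$ to $P_T$. By
Lemma~\ref{lem:rigid} it separates every anchor of index $i$ from its piece of
level $i+1$. Both jobs belong to $I$, so one of them migrates. There are
$4(2^L-1)\ge2^{L+1}$ disjoint such pairs, and the replacement adds at least
$2^{L+1}B$ to $\SC_T$. Letting the number of replacements grow gives
$\beta\ge2^{L+1}/5=2^{\Omega(1/\varepsilon)}$.

\subsection{Achievability}

Let $\delta=\Theta(\varepsilon)$ be sufficiently small, with $1/\delta\ge10$ an
integer, and put
\[
d=\lceil\log_{1+\delta}(2/\delta)\rceil=O(\delta^{-1}\log(1/\delta)).
\]
An interval $(x,2x/\delta]$ contains at most $d$ integer powers of $1+\delta$.

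\paragraph{Fixing the capacities.}
In the \emph{stretching problem} we are given bins of capacities $u_1,\dots,u_m$
and a number $V$. Jobs arrive under the promise that they fit into the bins and
have total size at most $V$. A \emph{$(\gamma,K)$-algorithm} keeps the load of
each bin $i$ at most $(1+\gamma)u_i$ and has total (expected) migration at most
$KV$.

\begin{lemma}\label{lem:reduce}
Suppose there is a $(\gamma,K)$-algorithm whenever the capacities are
proportional to the speeds. Then there is a
$(1+\delta)(1+\gamma+2\delta)$-competitive scheduling algorithm with amortized
migration factor $O((K+1)\delta^{-1}\log(1/\delta))$. It is deterministic if the
given algorithm is.
\end{lemma}

\begin{proof}
Let $C_t$ be $\OPT_t$ rounded up to a power of $1+\delta$. It is nondecreasing.
Give the job of round $t$ the label $C_t$. A job is \emph{active} while its label
exceeds $\delta^2C_t$, and then it \emph{retires}. The jobs with label $c$ retire
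together, after all of them have arrived. They admit a schedule of makespan at
most $c$; we move them to it and never move them again. Retirement costs at most
$P_T$ in total. Retired jobs add at most
$\delta^2C_t\sum_{j\ge0}(1+\delta)^{-j}\le2\delta C_t$ to the makespan.

Let $V_t$ be the total active size rounded up to a power of $2$. We schedule the
active jobs by the stretching algorithm with $u_i=C_ts_i$ and $V=V_t$, which
gives the claimed ratio. Whenever $(C_t,V_t)$ changes, we start a fresh copy,
feed it the active jobs in simulation, and move them to the resulting positions.
The restart times depend only on the input, and each copy costs at most $(K+1)V$
in expectation.

Let $A_C$ be the total size of the jobs that are active in some round $t\le T$
with $C_t=C$. While $C_t=C$ the active set only grows. The copies started in that
period thus have distinct values of $V$, all powers of $2$ below $2A_C$, and
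these sum to at most $4A_C$. A job with label $c$ counts toward $A_C$ only if
$c\le C<c/\delta^2$. Hence $\sum_CA_C=O(\delta^{-1}\log(1/\delta))P_T$.
\end{proof}

\paragraph{Repairs and reserves.}
We use the zero-objective case of two classical theorems.

\begin{lemma}[{\cite[Theorems 1 and 5]{CGST}}]\label{lem:cgst}
Let $A$ be an integer matrix with $n$ columns whose subdeterminants are at most
$\Delta\ge1$ in absolute value. Let $Q(v)=\{x\ge0:Ax=v\}$, and suppose that
$Q(v)$ and $Q(v')$ contain integer points. Then every point of $Q(v)$ is within
$\ell_\infty$-distance $n\Delta$ of an integer point of $Q(v)$. Every integer
point of $Q(v)$ is within $\ell_\infty$-distance $(\|v-v'\|_\infty+2)n\Delta$ of
an integer point of $Q(v')$.
\end{lemma}

Fix $u>0$ and $m$ bins with a common load limit of at most $2u$. The \emph{types}
are the powers $\tau$ of $1+\delta$ in $(\delta u,2u]$, so there are at most $d$.
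A nonnegative integer vector $y$ is \emph{packable} if $y_\tau$ items of each
size $\tau$ fit into the bins together. Decreasing coordinates preserves
packability.

\begin{lemma}\label{lem:config}
There is an integer $g\ge(3/\delta)^{d+1}$, depending only on $\delta$, with
$\log g=O(d\log(1/\delta))$ and the following properties.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $y+e_\tau$ is packable, any packing of $y$ can be turned into a packing
of $y+e_\tau$ by changing at most $g$ bins.
\item Let $b$ be packable, and let $M_\tau$ be the largest integer for which
$b+M_\tau e_\tau$ is packable. Put
$\rho_\tau=\max\{0,\lfloor M_\tau/d\rfloor-g\}$. Then $b+\rho$ is packable.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{configuration} is a vector $\kappa$ of item counts, possibly zero, that
fits into one bin. It has $\|\kappa\|_1\le2/\delta$. Packings of $y$ correspond to
nonnegative integer solutions of $\sum_\kappa x_\kappa\kappa=y$,
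$\sum_\kappa x_\kappa=m$. Even with a column $-e_\tau$ added for each type, this
system has at most $n=(d+1)^{2/\delta}+d$ columns. By Hadamard's inequality its
subdeterminants are at most $\Delta=(3/\delta)^{d+1}$. Let $g=3n^2\Delta$.

For (a), let $x$ describe the given packing. Lemma~\ref{lem:cgst} gives a
solution $x'$ for $y+e_\tau$ with $\|x-x'\|_1\le g$. Keep
$\min\{x_\kappa,x'_\kappa\}$ bins of each configuration and repack the rest.

For (b), consider the polyhedron of pairs $(x,z)\ge0$ with
$\sum_\kappa x_\kappa\kappa-z=b$ and $\sum_\kappa x_\kappa=m$. It has an integer
point with $z=0$, and one with $z=M_\tau e_\tau$ for each $\tau$. By convexity it
has a point with $z_\tau=M_\tau/d$ for all $\tau$. Lemma~\ref{lem:cgst} gives an
integer point with $z\ge0$ and $z_\tau\ge M_\tau/d-g$. Thus $z\ge\rho$, and $b+z$
is packable.
\end{proof}

Part (b) says nothing when $M_\tau\le dg$ for all $\tau$. For small systems we
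count plans instead.

\begin{lemma}\label{lem:quantile}
Let $\mathcal Y$ be a finite nonempty set of vectors with at most $d$
coordinates. Some $y\in\mathcal Y$ satisfies
$|\{z\in\mathcal Y:z_\tau\le y_\tau\}|\ge|\mathcal Y|/d$ for every $\tau$.
\end{lemma}

\begin{proof}
Fix $\tau$. If some vectors violate the inequality for $\tau$, take one with the
largest $\tau$-coordinate. The set that it defines contains all the violators, so
there are fewer than $|\mathcal Y|/d$ of them. Over all $\tau$, fewer than
$|\mathcal Y|$ vectors violate an inequality.
\end{proof}

\paragraph{Plans.}
We now construct a deterministic $(\delta,O(d^2\log g))$-algorithm for bins of
capacity $1$. If $V\le1$, we put every job into one bin. Otherwise we keep only
$\min\{m,\lceil2V\rceil\}$ bins. The promise survives, because First Fit leaves
at most one used bin at most half full and so needs at most $\lceil2V\rceil$
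bins. We may therefore assume $m\le3V$.

A job is \emph{large} if its size exceeds $\delta$. Round large jobs up to powers
of $1+\delta$ and let $b$ count them by type. With $u=1$ and load limit
$1+\delta$, the vector $b$ is always packable. The algorithm maintains a packable
\emph{plan} $y\ge b$ and a packing of $y_\tau$ slots of each size $\tau$. Every
large job occupies its own slot of its type. An arriving large job takes a free
slot if there is one. Otherwise a \emph{miss} occurs and the plan is changed.

A small job always goes to a bin of least actual load, and that load is at most
$1$. A bin is \emph{touched} in a round if its set of large jobs changes. We
remove the small jobs from the touched bins and reinsert them after the large
jobs are in place. All loads then stay at most $1+\delta$, and a touch costs at
most $2$ in migration. Arrivals that find a free slot cause at most $m/\delta$
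touches. It remains to show that the misses cause $O(d^2\log g)\,m$ touches.

\paragraph{Few bins: $m<g^3$.}
Let $\mathcal Y$ be the set of packable vectors $z\ge b$. It contains $b$, it
shrinks over time, and it has at most $(2m/\delta+1)^d$ elements. At the start
and after each miss, choose $y$ by Lemma~\ref{lem:quantile} and repack all bins.
At the next miss, of type $\tau$ say, we have $b_\tau>y_\tau$. Every $z$ with
$z_\tau\le y_\tau$ has then left $\mathcal Y$, so $|\mathcal Y|$ is at most
$1-1/d$ times its value when $y$ was chosen. The number of misses is at most
$d^2\ln(2m/\delta+1)=O(d^2\log g)$, and each touches at most $m$ bins.

\paragraph{Many bins: $m\ge g^3$.}
Let $R=y-b$ count the free slots, and start with $y=0$. At a miss of type $\tau$,
add the new job to $b$, compute $M$ and $\rho$ as in Lemma~\ref{lem:config}(b),
and set
\[
R_\tau\leftarrow\rho_\tau,\qquad
R_\sigma\leftarrow\min\{R_\sigma,\rho_\sigma\}\quad(\sigma\ne\tau).
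\]
The new plan $b+R\le b+\rho$ is packable. It arises from the old one by deleting
free slots and inserting $\rho_\tau+1$ slots of type $\tau$. Inserting them one
at a time by Lemma~\ref{lem:config}(a), we touch at most
\begin{equation}\label{eq:touch}
\min\{m,\;g(M_\tau+1)\}
\end{equation}
bins.

Fix $\tau$ and let $\mu_1,\mu_2,\dots$ be the values of $M_\tau$ at the misses of
type $\tau$. No arrival increases $M_\tau$, and each arrival of type $\tau$
lowers it by one. So $2m/\delta\ge\mu_1>\mu_2>\dots\ge0$. We claim that
\begin{equation}\label{eq:decay}
\mu_k\ge8dg\quad\Longrightarrow\quad
\mu_{k+1}\le\Big(1-\frac1{4d}\Big)\mu_k .
\end{equation}
This is clear if $\mu_{k+1}\le\mu_k/2$. Otherwise $M_\tau>\mu_k/2$ from the $k$th
miss of type $\tau$ until the next, and during this period
\[
\rho_\tau\ge\frac{\mu_k}{2d}-1-g\ge\frac{\mu_k}{4d}.
\]
Consider the last time before the next such miss at which $R_\tau$ is set or
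lowered to $\rho_\tau$. From then on, only arrivals of type $\tau$ reduce
$R_\tau$, and they reduce it to zero. At least $\mu_k/(4d)$ of them occur, which
proves \eqref{eq:decay}.

\paragraph{Summing.}
Note that $m/g\ge g^2\ge8dg$. We add up \eqref{eq:touch} over three ranges.
\begin{itemize}[leftmargin=1.4em,itemsep=1pt]
\item By \eqref{eq:decay}, at most $1+4d\ln(2g/\delta)$ misses have
$\mu_k\ge m/g$. They cause $O(d\log g)\,m$ touches.
\item The values with $8dg\le\mu_k<m/g$ sum to at most $4dm/g$, again by
\eqref{eq:decay}. These misses cause at most $8dm$ touches.
\item At most $8dg$ misses have $\mu_k<8dg$. They cause at most
$64d^2g^3\le64d^2m$ touches.
\end{itemize}
Since $d\le\ln g$, each type causes $O(d\log g)\,m$ touches, and all types
together cause $O(d^2\log g)\,m$.

In both regimes we have a deterministic $(\delta,K)$-algorithm with
$K=O(d^2\log g)=O(\delta^{-3}\log^4(1/\delta))$. Lemma~\ref{lem:reduce} completes
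the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:related}}\label{app:related}

We keep $\delta$, $d$ and $g$. By Lemma~\ref{lem:reduce} it suffices to give a
randomized $(O(\delta),O(\delta^{-7}\log^8(1/\delta)))$-algorithm for the
stretching problem with arbitrary capacities.

\paragraph{Trimming the bins.}
If some capacity is at least $V$, we use that bin alone. Otherwise keep the
largest bins, stopping when their total capacity reaches $V/\delta$ or no bins
remain. If a bin is discarded, then in any assignment some kept bin is at most a
$\delta$ fraction full. Moving the jobs of the discarded bins one at a time to
such bins shows that all jobs fit into the kept bins enlarged by $1+\delta$.
Enlarge them so, and round their capacities up to powers of $1+\delta$. At the
cost of a factor $(1+\delta)^2$ in the loads, we may thus assume that the
capacities are powers of $1+\delta$ with sum $U\le2V/\delta$, and that the jobs
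fit.

\paragraph{Ranks and classes.}
Put $q_0=0$, and let $U_r$ be the total capacity of the bins larger than $q_r$.
While $U_{r-1}>0$, let $q_r$ be the largest capacity such that the bins of
capacity at least $q_r$ have total capacity at least $(1-\delta)U_{r-1}$. This
gives $q_0<q_1<\dots<q_k$, where $q_k$ is the largest capacity. Put $U_r=0$ for
$r\ge k$. Maximality gives $U_r\le(1-\delta)U_{r-1}$, so
\begin{equation}\label{eq:tail}
U_r\le e^{-\delta r}U .
\end{equation}
A bin or job has \emph{rank} $r$ if its size lies in $(q_{r-1},q_r]$. A bin of
rank $r$ is \emph{minor} if its capacity is below $\delta q_r$, and \emph{major}
otherwise. The major bins of one capacity form a \emph{class}, and so do all
minor bins of one rank. Each rank has at most $d+1\le2d$ classes.

\paragraph{Items.}
A job of rank $r$ is a \emph{grain} if its size is at most $\delta^3q_r$. Grains
of rank $r$ are put on arrival into \emph{containers} of size $\delta^2q_r$, and
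a new container is opened when a grain does not fit into the current one. All but
one container of each rank is at least a $1-\delta$ fraction full. Grains never
leave their containers.

The \emph{items} are the containers and the jobs that are not grains, with sizes
rounded up to powers of $1+\delta$. In this section the \emph{types} are the
powers of $1+\delta$ in $\bigcup_r(\delta^3q_r,q_r]$; they include all item
sizes. The vector $b$ of item counts never decreases. A type is \emph{small} for
a class if it is at most $\delta$ times the least capacity in that class.

\paragraph{Plans.}
Let $\lambda=1+8\delta$. A \emph{plan} $y$ gives each class $c$ an integer number
$y_{\tau,c}\ge0$ of slots of each type $\tau$, subject to three conditions.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The slots of a class have total size at most $\lambda$ times its total
capacity.
\item A class of minor bins has only small slots.
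\item In a class of major bins of capacity $u$, the slots that are not small can
be packed with load limit $\lambda u$.
\end{enumerate}
There are finitely many plans, and deleting slots from a plan gives a plan. A
plan is \emph{live} if $\sum_cy_{\tau,c}\ge b_\tau$ for all $\tau$. The set of
live plans shrinks over time and depends only on the input.

\begin{lemma}\label{lem:live}
A live plan exists in every round.
\end{lemma}

\begin{proof}
Start from a packing of the present jobs within the capacities. We modify it in
two stages.

First, for $r=k,\dots,1$, empty the minor bins of rank $r$. Put each of their
jobs into a bin of capacity at least $q_r$ whose load is at most $1+2\delta$
times its capacity. Such a bin exists. Indeed, the bins of capacity at least
$q_r$ hold only jobs that started in bins larger than $q_{r-1}$, of total size at
most $U_{r-1}$, and their total capacity is at least $(1-\delta)U_{r-1}$. The
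inserted job is smaller than $\delta q_r$, so all loads stay at most
$(1+3\delta)u_i$. At the end, a minor bin of rank $r$ holds only jobs smaller
than $\delta q_{r-1}$.

Second, replace grains by containers. Let $E_r$ consist of the major bins of rank
$r$ and all bins of higher rank. These sets decrease with $r$. Every grain of
rank $r$ now lies in a bin of $E_r$, and every bin of $E_r$ has capacity at least
$\delta q_r$. Let $f_i\le(1+3\delta)u_i$ be the total size of the grains in bin
$i$. Since $E_r$ contains bins of capacities $q_r,\dots,q_k$, the containers for
ranks at least $r$ have total size at most
\[
\frac1{1-\delta}\sum_{i\in E_r}f_i+\delta^2\sum_{j\ge r}q_j
\le\sum_{i\in E_r}(f_i+2\delta u_i).
\]
Remove all grains. In order of decreasing $r$, put each container for rank $r$
into a bin $i\in E_r$ that has so far received containers of total size at most
$f_i+2\delta u_i$. The inequality shows that there is one. Bin $i$ receives at
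most $f_i+3\delta u_i$ in all, so its load is at most $(1+6\delta)u_i$.

After the item sizes are rounded, the loads are at most $\lambda u_i$. An item in
a minor bin of rank $r$ has size at most $\delta(1+\delta)q_{r-1}$. It is small
for that class, because capacities of rank $r$ are at least $(1+\delta)q_{r-1}$.
Counting the items in each class gives a live plan.
\end{proof}

\paragraph{Moving between plans.}
The algorithm holds a live plan and a layout of its slots in the bins, and every
item occupies its own slot. In bin $i$ the slots that are not small have total
size at most $\lambda u_i$, and all slots have total size at most
$(\lambda+\delta)u_i\le2u_i$. This gives the required load bound for every
outcome of the coins. Define
\[
\|y-y'\|=\sum_{\tau,c}\tau\,|y_{\tau,c}-y'_{\tau,c}|,\qquad \Lambda=2g/\delta .
\]
To pass from $y$ to a live plan $y'$, delete the surplus slots and then insert
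the missing ones one at a time. A small slot goes to a bin of its class with slot
load at most $\lambda u_i$, which exists by (i). Any other slot has size
$\tau>\delta u$ and belongs to a class of major bins of capacity $u$. We insert
it by Lemma~\ref{lem:config}(a), which applies by (iii), and then reinsert the
small slots of the at most $g$ changed bins. This moves slots of total size at
most $2gu\le\Lambda\tau$. Items travel with their slots. Finally, the items
without a slot take free ones, which exist because $y'$ is live. Only the final
assignment is carried out, so the migration is at most
\begin{equation}\label{eq:move}
\min\{V,\;\Lambda\|y-y'\|\}.
\end{equation}
No job migrates while the plan stays the same.

\paragraph{Coarse descriptions.}
Fix an integer $r\ge1$. A slot in a class of rank $j$ has size at most $2q_j$.
Every type used in a class of rank at most $r$ therefore lies in
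$(\delta^3q_j,2q_j]$ for some $j\le\min\{r,k\}$. There are at most $3dr$ such
types and at most $2dr$ such classes, hence at most $n_r=6d^2r^2$ relevant pairs
$(\tau,c)$. The \emph{$r$-signature} of a plan is the list of the integers
\[
\big\lfloor\tau\,y_{\tau,c}\,n_re^{\delta r}/U\big\rfloor
\]
over these pairs. By (i) and \eqref{eq:tail}, two plans with the same
$r$-signature satisfy
\begin{equation}\label{eq:diam}
\|y-y'\|\le e^{-\delta r}U+2\lambda U_r\le5e^{-\delta r}U
\le10e^{-\delta r}V/\delta .
\end{equation}
As $\tau y_{\tau,c}\le2U$, the number $N_r$ of $r$-signatures satisfies
\[
1+\ln N_r\le h(r):=1+n_r\big(\delta r+\ln(3n_r)\big),
\qquad\text{and}\qquad h(2r)\le8h(r).
\]
Let $r_0=\lceil c_0\delta^{-1}\ln g\rceil$ and $H=h(r_0)$, where $c_0$ is a large
absolute constant. Then $H=O(c_0^3\delta^{-7}\log^8(1/\delta))$. Since
$e^{-\delta r_0}\le g^{-c_0}$ and $g\ge1/\delta$, we can fix $c_0$ so that
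\begin{equation}\label{eq:choice}
640\,H^2\Lambda\,\delta^{-1}e^{-\delta r_0}\le\tfrac12 .
\end{equation}

\paragraph{Choosing the plan.}
Arrange the plans in a tree of \emph{cells}. The root, at level $0$, contains all
plans. For $\ell\ge1$, the cells of level $\ell$ are obtained by splitting those
of level $\ell-1$ according to the $(2^{\ell-1}r_0)$-signature. By
\eqref{eq:diam} all cells are singletons at some finite level, where the tree
ends. A cell is live if it contains a live plan.

Give every cell an independent uniform priority in $[0,1]$. In each round, start
at the root and repeatedly descend to the live child of highest priority. Adopt
the plan at the leaf. This is possible by Lemma~\ref{lem:live}.

Fix the input. Number the children of each cell $1,2,\dots$ in order of
nonincreasing lifetime. Whenever child $j$ is live, so are children
$1,\dots,j-1$. It can thus be selected only if it has the highest priority among
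the first $j$, an event of probability $1/j$. Along a path from the root these
events are independent. Summing over paths and bounding each harmonic sum, the
expected number of level-$\ell$ cells ever selected is at most
\begin{equation}\label{eq:count}
\prod_{j=1}^{\ell}h(2^{j-1}r_0)\le H^\ell\,8^{\ell(\ell-1)/2}.
\end{equation}

\paragraph{Summing.}
A selected cell is abandoned only when it ceases to be live, and it is never
selected again. Consider the changes of plan in which the deepest cell containing
both plans has level $\ell$. Each of them selects a new cell of level $\ell+1$.
For $\ell=0$ there are at most $H$ such changes in expectation, each costing at
most $V$. For $\ell\ge1$, by \eqref{eq:move}, \eqref{eq:diam} and
\eqref{eq:count}, their expected total cost is at most
\[
H^{\ell+1}\,8^{\ell(\ell+1)/2}\cdot\frac{10\Lambda}{\delta}\,
e^{-\delta r_02^{\ell-1}}V
\le\big(640\,H^2\Lambda\,\delta^{-1}e^{-\delta r_0}\big)^{2^{\ell-1}}V
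\le2^{-\ell}V .
\]
The first inequality uses $\ell+1\le2^\ell$ and $\ell(\ell+1)/2\le2^\ell$. The
second uses \eqref{eq:choice} and $2^{\ell-1}\ge\ell$. The expected migration is
therefore at most $(H+1)V=O(\delta^{-7}\log^8(1/\delta))\,V$, and
Lemma~\ref{lem:reduce} gives the theorem. \hfill$\square$

\end{document}
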